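# Information in Place of Long Lists: Lottery Disclosure versus List Length in School Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Deferred acceptance is stable when students rank every school, but real preference lists are short. We determine how far disclosing lottery numbers can make up for this. There are $n$ students with independent types and $m\le n$ schools, with arbitrary preference distributions, capacities and priority groups. Lists have length $L$, and each student learns which block of at most $B$ consecutive lottery numbers contains hers. Instability is the largest number of disjoint blocking pairs.

Let $x=nL/m\ge2$. From the type distributions we compute advisory cutoffs, and each student lists her $L$ favorite schools among those whose cutoffs she meets. The expected instability per student is then $O(\sqrt{(\log x)/x}+B/x)$. The same bound holds for the average gain from deviating, for valuations in $[0,1]$. If students abstain with probability $1/x$, it also bounds the expected fraction who do worse than under deferred acceptance with complete lists. Conversely, for equal blocks and $L$ at most a small constant fraction of $m$, there are economies where every strategy profile has expected instability $\Omega(\min\{1,1/\sqrt x+B/x\})$ per student.

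With $n$ unit-capacity schools and $K$ equal blocks, the worst-case list length needed for any fixed instability per student in $(0,1/2)$ is $\Theta(n/K)$. It is constant under a revealed lottery and linear under a hidden one. With longer lists, still constant under a revealed lottery, near-stability is compatible with every type receiving nearly its best-response utility. Exact equilibria, in contrast, can be far from stable.

## 1 Introduction

School districts adopt the deferred acceptance algorithm (DA) [11] largely because its outcome is stable: no student prefers a seat that is empty or held by someone of lower priority. This guarantee assumes complete preference lists. A family facing hundreds of schools ranks only a few, and must choose them without knowing what other families want.

Telling families their lottery numbers, as New York City has done since 2022, should help with this choice. Naghizadeh and Wang [19] study hidden, revealed and partially revealed lotteries under heterogeneous preferences. For lists of length one, they show that disclosure can raise or lower both the match rate and social welfare in equilibrium. They examine longer lists by simulation, and leave open the theory of longer lists and of school-specific priorities.

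We allow both features and ask whether information can do the work of a long list. How long must lists be, and how much of the lottery must be disclosed, to recover the guarantees of DA?

It is not evident that even full disclosure helps. When the number of schools grows with the number of students, no law of large numbers fixes the admission cutoffs. A student who knows her number may still face $\sqrt n$ or more comparably likely stable assignments. Nevertheless, we show the following for students with independent types and $m\le n$ schools.

- **Under a revealed lottery, constant-length lists suffice in every economy.** With $L=O(\varepsilon^{-2}\log(1/\varepsilon))$, a cutoff rule with a small abstention probability has three properties in expectation. Removing $\varepsilon n$ students and seats eliminates all blocking pairs. All but $\varepsilon n$ students do at least as well as under DA with complete lists. The average gain from deviating is at most $\varepsilon$ (Theorem 1).
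- **The tradeoff between disclosure and list length is determined up to a square root of a logarithm.** For equal blocks of size $B$, and $L$ at most a small fraction of $m$, the best attainable instability per student in the worst economy is
$$\min\Big\{1,\ \sqrt{\frac{m}{nL}}+\frac{mB}{nL}\Big\},$$
up to constants and a factor $\sqrt{\log(nL/m)}$ on the first term. The lower bound applies to all strategy profiles (Theorem 2).
- **In the model of [19], each disclosed bit halves the required list length**, up to constants. With $K$ equal blocks and a fixed target instability, the required length is $\Theta(n/K)$ (Corollary 2).
- **Incentives can be provided type by type, but not exactly.** Under a revealed lottery with $L=O(\varepsilon^{-5}\log(1/\varepsilon))$, some nearly stable profile gives every type, at every lottery number, a $1-\varepsilon$ fraction of its best-response utility (Theorem 3). No such result holds for exact equilibria (Proposition 1).

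The upper bounds rest on one principle. If no school is almost certain to be overdemanded, then few students can be rejected by every school on a long list. This holds however strongly rejection chains correlate the availability of different schools.

These results have two policy implications.

- Disclosure and the list cap should be chosen together. In the worst case, the cost of coarse disclosure is governed by $m/(KL)$, and little is gained beyond $K\approx\sqrt{nm/L}$ blocks.
- A district that can simulate its applicant pool needs to publish only one number per school. The numbers are advice, and the matching algorithm is unchanged.

## 2 Related work

**Lottery disclosure.** We use the block policies of Naghizadeh and Wang [19], who build on work of Huang and Zhang for a common ranking of schools. Artemov and Pan [6] study how transparency about priorities affects information acquisition. These papers compare equilibria across policies. We ask what a policy makes attainable with a given list length.

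**Constrained school choice.** Haeringer and Klijn [15] analyze list caps under complete information, where a student can simply list her stable school. Gimbert, Mathieu and Mauras [12] study equilibria under incomplete information. Arribillaga, Neme and Torres-Martínez [4] compare instability across mechanisms when students list their top choices.

**Large markets.** Stable matchings are described by cutoffs [8]. Fack, Grenet and He [10] and Artemov, Che and He [5] obtain asymptotic stability when students may omit schools that are out of reach. The idea of skipping such schools comes from this literature, whose limits fix the number of schools and let capacities grow. Kannan et al. [17] use cutoffs and a few empty seats to obtain approximate stability under privacy constraints.

**Short lists in random markets.** The closest positive results assume particular preference models. Ashlagi et al. [7] give low-communication protocols for separable markets, in contrast to the worst-case lower bound of [14]. Agarwal and Cole [1] obtain lists of logarithmic length for most agents when utilities combine public ratings with independent private scores. In a model of this kind, Cole and Jangir [9] obtain approximate equilibria with $k$ interviews, including a rate $O(\sqrt{\log k/k})$. Allman et al. [3] study interviews in random markets, and also measure stability after deleting a few agents. Our guarantees allow a small exceptional set, but impose no structure on a student's preferences or priorities. Ahmadian, Cohen and Roghani [2] consider a related sparsification problem for maximum matching.

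**Techniques.** Our thinning inequality adapts Talagrand's induction for product spaces [22]. Relating a student's options to the school-optimal matching of the other students is an idea from [13]. The lower bounds use the first-moment estimate for increasing subsequences [16] and a covering argument of the kind used for maximal functions.

## 3 Problem formulation

There are $n$ students, indexed by lottery number, and $m$ schools. School $j$ has $c_j\ge1$ seats. Student $i$ has a type $t_i$ drawn from a distribution $\mathcal D_i$ on a finite set, independently across students. A type $t$ specifies:

- valuations $v_{tj}\in[0,1]$, where school $j$ is acceptable if $v_{tj}>0$ and being unmatched is worth $0$;
- a strict ranking of the acceptable schools, consistent with the valuations;
- a priority group $g_{tj}\in[G]$ at every school.

School $j$ orders students lexicographically by $(g_{t_ij},i)$, with smaller values first. An *economy* consists of the capacities and distributions. The model of [19] has $m=n$, unit capacities, $G=1$, identical distributions, and all schools acceptable.

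### 3.1 Information policies and strategies

An information policy partitions $[n]$ into consecutive blocks $\mathcal P_1,\dots,\mathcal P_K$, each of size at most $B$. A student observes her type and her block, and updates by Bayes' rule. The revealed lottery has $B=1$, and the hidden lottery has $K=1$.

A strategy profile assigns to every type and block a distribution over ordered lists of at most $L$ acceptable schools. Students randomize independently, and student-proposing DA is run on their lists. We write
$$x:=nL/m$$
for the number of available list entries per school.

The *class* of student $i\in\mathcal P_k$ at school $j$ is $\kappa_{ij}:=(g_{t_ij}-1)K+k$. She knows her classes. A smaller class means a higher priority, and each class at a school contains at most $B$ students.

Given cutoffs $\theta\in\{0,\dots,GK\}^m$, student $i$ is *eligible* for $j$ if $\kappa_{ij}\le\theta_j$. Under the **cutoff rule**, she lists her $L$ favorite acceptable schools among those for which she is eligible, in true order. If there are fewer than $L$, she lists them all. Under the rule *with abstention $\eta$*, she instead submits an empty list with probability $\eta$. The algorithm does not enforce eligibility.

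### 3.2 Matching outcomes

A student and a seat form a *blocking pair* if she truly prefers the seat's school to her assignment, and the seat is vacant or held by a student of lower priority. We use three measures.

- The **instability** $\mathrm{Inst}$ is the largest number of blocking pairs with distinct students and distinct seats. By König's theorem, it equals the smallest size of a *cover*, meaning a set of students and seats that meets every blocking pair.
- The **shortfall** $\mathrm{Short}$ is the number of students who strictly prefer their assignment under $\nu$. Here $\nu$ is the DA outcome for the same realized types when everyone submits a complete truthful list.
- The **average regret** $\mathrm{Reg}$ is the largest gain in expected utility that student $i$ can obtain by changing her strategy alone, averaged over $i$. The expectation includes her own type.

### 3.3 Illustrative example

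**Example 1.** There are $n$ unit-capacity schools with a common ranking, $G=1$, and the lottery is revealed. Each student finds all schools acceptable with probability $1/2$, and none otherwise. If student $i$ is of the first kind, her stable school is $1+\mathrm{Binom}(i-1,1/2)$. Any list contains it with probability $O(L/\sqrt i)$. So short lists cannot reproduce $\nu$, even approximately.

Informally, a remedy is to let student $i$ list $L$ consecutive schools starting near $(1-\gamma)i/2$, for a small $\gamma$. This window advances slightly more slowly than students arrive. Occasionally a student finds her whole window full and is unmatched. These occasional losses keep fluctuations from accumulating, and the other students fill the schools in order. Theorem 1 shows that a similar balance exists in every economy.

## 4 Theoretical results

### 4.1 Guarantees for the cutoff rule

**Theorem 1.** *Consider any economy, any information policy with blocks of size at most $B$, and any $L\ge1$, $\delta\in(0,1/2]$ and $\eta\in[0,1)$. Let*
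$$\rho:=2\sqrt{\frac{\ln(1/\delta)}{x}}+\frac{B+1}{x}.$$
*There are cutoffs for which the cutoff rule with abstention $\eta$ satisfies all of the following.*

*(a) $\mathbb E[\mathrm{Inst}]\le(\rho+\eta+2\delta)n$. Moreover, no matched student blocks with an occupied seat.*

*(b) $\mathbb E[\mathrm{Short}]\le(\rho+\eta+2\delta/\eta)n$ if $\eta>0$, and $\mathbb E[\mathrm{Short}]\le(\rho+m\delta)n$ if $\eta=0$.*

*(c) $\mathrm{Reg}\le\rho+\eta+L\delta$.*

Appendix B.1 contains the proof. Taking $\delta=x^{-2}$ and $\eta=1/x$ gives a single bound.

**Corollary 1.** *Suppose $m\le n$ and $x\ge2$. For suitable cutoffs and abstention $1/x$, each of $\mathbb E[\mathrm{Inst}]/n$, $\mathbb E[\mathrm{Short}]/n$ and $\mathrm{Reg}$ is at most*
$$\varepsilon:=\sqrt{\frac{8\ln x}{x}}+\frac{B+4}{x}.$$
*In particular, relative to DA with complete lists, the expected match rate falls by at most $\varepsilon$. Expected social welfare falls by at most $\varepsilon n\max_{t,j}v_{tj}$.*

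Abstention is used only to make part (b) independent of the market size. Without it, taking $\delta$ of order $\varepsilon/m$ gives all three guarantees under a revealed lottery with $L=O(\varepsilon^{-2}\log(m/\varepsilon))$.

To find the cutoffs, we start with everyone eligible. We tighten a school's cutoff whenever the school would still fill with probability at least $1-\delta$, even with any one student absent. This wastes few seats. The difficulty is that an admission chance of $\delta$ can be far below $1/L$, so students might spend their whole lists on hopeless applications. The following lemma rules this out.

**Lemma 1.** *Suppose each student has a random report consisting of a list, priorities and a flag. Reports are independent across students and take finitely many values. Every flagged student lists exactly $\ell$ schools. Let $U_j$ be the number of unmatched flagged students who list $j$. If $\mathbb P(U_j\le u)\ge\delta$ for every $j$, where $0<\delta<1$, then*
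$$\mathbb E[\text{number of unmatched flagged students}]\le2\sqrt{\frac{nm\ln(1/\delta)}{\ell}}+\frac{um}{\ell}.$$

The proof, in Appendix A.3, removes a random $\gamma$ fraction of the students. An event of probability $\delta$ in the original market then controls an expectation in the thinned market, where $\mathbb E[U_j]\le u+\ln(1/\delta)/\gamma$. Each unmatched flagged student is counted at $\ell$ schools, while restoring the removed students leaves at most $\gamma n$ more students unmatched in expectation. Balancing these terms gives the square root.

### 4.2 The tradeoff between disclosure and list length

Both terms of Theorem 1 are needed, even if students follow arbitrary instructions.

**Theorem 2.** *Suppose all blocks have size $B$.*

*(a) Consider $n$ unit-capacity schools, $G=1$, and a single type that finds all schools acceptable. Every strategy profile satisfies*
$$\mathbb E[\mathrm{Inst}]\ge\Big(\frac12-3\sqrt{L/B}\Big)n.$$

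*(b) There is an absolute constant $C$ such that, whenever $CL\le m\le n$, there is an economy in which every strategy profile satisfies*
$$\mathbb E[\mathrm{Inst}]\ge\frac nC\min\Big\{1,\ \frac1{\sqrt x}+\frac Bx\Big\}.$$

Appendix B.2 contains the proof. The economies in part (b) may use unequal capacities, two priority groups and non-identical distributions.

The term $B/x$ arises because students in one block cannot sort themselves along a common ranking. The term $1/\sqrt x$ remains under full disclosure. Random demand at a large school shifts the correct assignment of many later students, and short lists cannot track a continuously varying shift.

Corollary 1 and Theorem 2(a) combine as follows.

**Corollary 2.** *Fix $\varepsilon\in(0,1/2)$ and consider the model of [19] with $K$ equal blocks. The smallest $L$ for which every economy admits a profile with $\mathbb E[\mathrm{Inst}]\le\varepsilon n$ is $\Theta(n/K)$, with constants depending only on $\varepsilon$.*

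### 4.3 Incentives for every type

Average regret can conceal large gains for rare types. It is also uninformative when all valuations are small. The next guarantee has neither weakness.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1/2]$, $L\ge2/\varepsilon$, and*
$$x\ge C\big(\varepsilon^{-5}\ln L+B\varepsilon^{-3}\big).$$
*Every economy has a strategy profile with $\mathbb E[\mathrm{Inst}]\le\varepsilon n$ in which every type, in every block where it occurs, receives at least $1-\varepsilon$ times its best-response expected utility.*

Appendix B.3 contains the proof. Students devote a small part of their lists to their favorite plausible schools, and optimize the rest freely. The approximation cannot be removed.

**Proposition 1.** *For all $n\ge2$ and $L\le n$, there is an economy with $n$ unit-capacity schools, $G=1$ and identical distributions in which every exact Bayesian Nash equilibrium under the revealed lottery has $\mathbb E[\mathrm{Inst}]\ge n/2-L$.*

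The construction is in Appendix B.4.

## 5 Conclusion and discussion

With independent types and known distributions, disclosure substitutes for list length at a rate that we have nearly determined. A revealed lottery lets constant-length lists approximately deliver the stability, welfare and incentive guarantees of DA. A hidden lottery can require lists of linear length for stability.

This is consistent with the finding of [19] that hiding the lottery can raise welfare. Our benchmark is DA with complete lists, which ignores preference intensities. Our instability measure is also ordinal, so a blocking pair counts even when little utility is at stake.

**Open problems.** A factor $\sqrt{\log x}$ separates our bounds when blocks are small. We do not know whether the term $1/\sqrt x$ is necessary with identical distributions and unit capacities, or what the best exponent in Theorem 3 is. It would also be useful to handle common shocks to preferences, which violate independence.

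## Appendix A: Notation and preliminaries

### A.1 Deferred acceptance

We use four standard facts [18, 21]. In them, stability refers to the submitted lists.

- **(F1)** The DA outcome is stable and does not depend on the order of proposals.
- **(F2)** DA is strategy-proof for students. Let the *menu* $M_i$ be the set of schools that $i$ can obtain with some list, given the priorities and the other lists. Then she receives the first school on her list that lies in $M_i$.
- **(F3)** All stable matchings match the same students and fill the same number of seats at each school.
- **(F4)** There is a school-optimal stable matching. If some stable matching fills a school with students above a given priority, then so does the school-optimal one.

**Lemma 2.** *Fix the lists and priorities.*

*(a) Adding a student lowers no school's enrollment. The set of unmatched students loses no member and gains at most one.*

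*(b) Fix $j$ and $\kappa$. Delete $j$ from the lists of all students of class at least $\kappa$ at $j$, and allow them to append other schools. Then no school other than $j$ loses enrollment. If $j$ previously rejected a student of class less than $\kappa$, it is full after the change.*

*(c) If nothing is appended in (b), the enrollment of $j$ does not increase.*

**Proof.** Enrollments never decrease during a run of DA. For (a), let the new student enter last. At most one student is then proposing at any time. The run ends when a vacant seat is taken or one student reaches the end of her list.

For (b), take the original run and omit the deleted proposals. The decisions of $j$ about classes less than $\kappa$ are unchanged, since these students outrank all omitted proposers. Other schools see the same proposals as before. The result is therefore the beginning of a valid run for the new lists. Continuing it proves (b).

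For (c), suppose $j$ originally held $f$ students of class at least $\kappa$. They are the only free students with proposals left when the continuation begins. So it fills at most $f$ seats. ∎

We also use the following bound. If every school in a fixed set $R$ has a vacancy with probability at most $\delta\le1/2$, then $(1-\delta)\sum_{j\in R}c_j\le n$. Hence
$$\mathbb E[\text{number of vacant seats in }R]\le\delta\sum_{j\in R}c_j\le2\delta n.\tag{1}$$

### A.2 A thinning inequality

**Lemma 3.** *Let $\omega=(\omega_1,\dots,\omega_n)$ have independent coordinates with finite ranges, and let $A$ be an event with $\mathbb P(A)>0$. Independently of $\omega$, let $T\subseteq[n]$ contain each index independently with probability $1-\gamma$, where $0<\gamma<1$. Define*
$$d_A:=\min_{y\in A}|\{i\in T:\omega_i\ne y_i\}|.$$
*Then $\mathbb E[(1-\gamma)^{-d_A}]\le1/\mathbb P(A)$. Consequently, $\mathbb E[d_A]\le\gamma^{-1}\ln(1/\mathbb P(A))$.*

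**Proof.** Put $w=1/(1-\gamma)$. We induct on $n$, the case $n=0$ being trivial. Let $A_z=\{y:(y,z)\in A\}$. Choose $z^*$ maximizing $\mathbb P(A_z)$, and let $p$ be this maximum. Write $h(z)=\mathbb P(A_z)/p\in[0,1]$.

If $n\notin T$, then $d_A\le d_{A_{z^*}}$. If $n\in T$ and $\omega_n=z$, then $d_A\le\min\{d_{A_z},1+d_{A_{z^*}}\}$, where $d_\emptyset=\infty$. The inductive hypothesis gives
$$\mathbb E[w^{d_A}]\le\frac1p\Big(\gamma+(1-\gamma)\,\mathbb E\min\{1/h(\omega_n),w\}\Big).$$
For $h\in[0,1]$ we have $\min\{1/h,w\}\le1+w(1-h)$, as one checks separately for $h\ge1/w$ and $h<1/w$. With $\bar h=\mathbb E[h(\omega_n)]$, it follows that
$$\mathbb E[w^{d_A}]\le\frac{2-\bar h}{p}\le\frac1{p\bar h}=\frac1{\mathbb P(A)}.$$
The second claim follows from Jensen's inequality and $\ln w\ge\gamma$. ∎

### A.3 Proof of Lemma 1

Let $\omega$ be the vector of reports. Write $U_j(\omega,S)$ for the value of $U_j$ when only the students in $S$ are present. Likewise, write $N(\omega,S)$ for the number of unmatched flagged students, so that $\ell N=\sum_jU_j$. By Lemma 2(a), adding a student to $S$ increases each of $U_j$ and $N$ by zero or one.

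Fix $j$ and apply Lemma 3 to $A=\{y:U_j(y,[n])\le u\}$. Let $y$ attain $d_A$, and put $S=\{i\in T:\omega_i=y_i\}$. Then
$$U_j(\omega,T)\le U_j(\omega,S)+d_A=U_j(y,S)+d_A\le u+d_A.$$
Thus $\mathbb E[U_j(\omega,T)]\le u+\ln(1/\delta)/\gamma$. Since $N(\omega,[n])\le N(\omega,T)+n-|T|$,
$$\mathbb E[N(\omega,[n])]\le\gamma n+\frac m\ell\Big(u+\frac{\ln(1/\delta)}\gamma\Big).$$
Take $\gamma=\sqrt{m\ln(1/\delta)/(n\ell)}$. If this value is at least $1$, the claimed bound exceeds $n$ and holds trivially. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Call school $j$ *restricted* if $\theta_j<GK$. Call a student *exhausted* if she lists $L$ schools and is unmatched. The cutoff rule has the following property.

$(\ast)$ If a student neither abstains nor is exhausted, she lists every school that she prefers to her assignment and for which she is eligible. By (F2), none of these schools is in her menu.

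**Step 1: Choosing the cutoffs.** Define
$$p_j(\theta):=\max_{i\in[n]}\ \mathbb P(j\text{ has a vacancy when }i\text{ is absent}),$$
where the other students follow the rule with cutoffs $\theta$ and abstention $\eta$. Start from $\theta=(GK,\dots,GK)$. While some $j$ satisfies $p_j(\theta-e_j)\le\delta$, decrease $\theta_j$ by one. A school with cutoff $0$ is empty, so all cutoffs stay positive. The process stops within $mGK$ steps.

Decreasing $\theta_j$ changes the lists as in Lemma 2(b), so it does not increase $p_l$ for any $l\ne j$. At termination, therefore,
$$p_j(\theta)\le\delta\ \text{ for restricted }j,\qquad p_j(\theta-e_j)>\delta\ \text{ for all }j.\tag{2}$$
Let $V$ be the number of vacant seats at restricted schools. Lemma 2(a), (1) and (2) give $\mathbb E[V]\le2\delta n$.

**Step 2: Few students are exhausted.** Flag the students who list $L$ schools. Fix $j$, and let $i$ attain the maximum in $p_j(\theta-e_j)$. With probability greater than $\delta$, school $j$ has a vacancy under $\theta-e_j$ when $i$ is absent.

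On this event, Lemma 2(b) shows that under $\theta$, with $i$ absent, $j$ rejects nobody of class less than $\theta_j$. Every unmatched student who lists $j$ then has class exactly $\theta_j$, so there are at most $B$ of them. Restoring $i$ adds at most one. Hence $\mathbb P(U_j\le B+1)\ge\delta$. By Lemma 1, the expected number of exhausted students is at most $\rho n$.

**Step 3: Instability.** Suppose a student who neither abstains nor is exhausted blocks with a seat at $j$. By $(\ast)$ and (F1), she is ineligible for $j$. Every occupant of $j$ is eligible and so outranks her. The seat is therefore vacant, and $j$ is restricted.

The abstaining students, the exhausted students and the vacant seats at restricted schools thus form a cover. This proves (a).

**Step 4: Regret.** If $i$ is ineligible for $j$, and $j$ is full in her absence, then $j\notin M_i$. To see this, let her enter last and list only $j$. By (2) and independence, conditional on her type, each school for which she is ineligible is in her menu with probability at most $\delta$.

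A deviating list therefore obtains such a school with probability at most $L\delta$. By $(\ast)$, it can improve her outcome in any other way only if she abstains or is exhausted under the rule. Every gain is at most $1$, so averaging over students proves (c).

**Step 5: Shortfall.** Fix the types. For $S\subseteq[n]$, let $\mu^S$ be the school-optimal stable matching when exactly the students in $S$ submit their cutoff lists. Let $V(S)$ be its number of vacant seats at restricted schools. By (F3), DA leaves the same number.

Say that $j$ is *$S$-closed* to a student $h\in[n]$ if she is ineligible for $j$, or if $\mu^S$ fills $j$ with students who outrank her. Every occupant of $j$ outranks every student to whom $j$ is $S$-closed. We claim that
$$|\{h\notin S:\ \nu(h)\text{ is a school that is }S\text{-closed to }h\}|\le V(S).\tag{3}$$

Let $J$ be the set of schools that are $S$-closed to at least one student assigned to them by $\nu$. Suppose $\mu^S(h)=j\in J$. Then $h$ outranks a student whom $\nu$ assigns to $j$. As $\nu$ is stable, $h$ weakly prefers $\nu(h)$ to $j$.

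If the preference is strict, then either she is ineligible for $\nu(h)$ or she listed it above $j$. In the latter case, stability of $\mu^S$ shows that it is filled with students who outrank her. In both cases $\nu(h)$ is $S$-closed to her. So $\nu(h)\in J$, whether or not the preference is strict.

Thus $\nu$ assigns to $J$ everyone whom $\mu^S$ assigns to $J$. It also assigns to $J$ all the students counted in (3). Their number is therefore at most the number of seats in $J$ that $\mu^S$ leaves vacant. A school in $J$ with a vacancy must be restricted, which proves (3).

Now let $S$ be the random set of students who do not abstain. Let $F_i$ be the event that $\nu(i)$ is a school that is $(S\setminus\{i\})$-closed to $i$.

Suppose that $i$ neither abstains nor is exhausted, and strictly prefers $j=\nu(i)$ to her assignment. We show that $F_i$ occurs. This is immediate if she is ineligible for $j$. Otherwise $j\notin M_i$ by $(\ast)$, so DA leaves her unmatched when she lists only $j$. That outcome is stable for $S\setminus\{i\}$ and fills $j$ with students who outrank her. By (F4), $F_i$ occurs. Consequently,
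$$\mathbb E[\mathrm{Short}]\le(\rho+\eta)n+\sum_i\mathbb P(F_i).$$

The event $F_i$ is independent of whether $i$ abstains. If $\eta>0$, then (3) gives
$$\eta\sum_i\mathbb P(F_i)=\mathbb E\,|\{i\notin S:F_i\text{ occurs}\}|\le\mathbb E[V]\le2\delta n.$$
If $\eta=0$, apply (3) to $[n]\setminus\{i\}$. It shows that $F_i$ requires a vacancy at some restricted school when $i$ is absent. So $\mathbb P(F_i)\le m\delta$ by (2). This proves (b). ∎

**Computation.** In Step 1, one may estimate each probability to within $\delta/4$ by simulation, and tighten when the estimate is at most $3\delta/4$. With high probability, (2) then holds with $\delta/2$ in its second inequality. Given samples from the $\mathcal D_i$, this takes time polynomial in $n,m,G$ and $1/\delta$. The only change in the theorem is that $\ln(2/\delta)$ replaces $\ln(1/\delta)$.

### B.2 Proof of Theorem 2

In all constructions the schools share one priority order, so DA is serial dictatorship.

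**Lemma 4.** *Suppose $a$ students draw lists independently from one distribution. Fix an ordered collection of schools, and let $\lambda$ be the expected number of them on a list. Consider the event that some $s$ students can be assigned to listed schools in the collection, nondecreasingly in lottery order, using each school at most $q$ times. Its probability is at most $(e^2aq\lambda/s^2)^s$.*

**Proof.** Let $p_j$ be the probability that a list contains $j$. Once the students are chosen, a nondecreasing assignment is determined by multiplicities $k_j\le q$ that sum to $s$. It is feasible with probability $\prod_jp_j^{k_j}$. Since $\prod_jk_j!\le q^s$, the multinomial theorem bounds the sum of these probabilities by $(q\lambda)^s/s!$. Multiply by $\binom as\le(ea/s)^s$ and use $s!\ge(s/e)^s$. ∎

#### B.2.1 Part (a)

Let $I=\mathrm{Inst}$. There are equally many unmatched students and vacant seats, and all such pairs block. So at least $n-I$ students are matched. At least $n-2I$ matched pairs avoid a minimum cover. Among these pairs, earlier students hold better schools.

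Apply Lemma 4 to one block, with $q=1$ and $\lambda\le L$. For $s\ge2e\sqrt{BL}$, the block contributes at least $s$ of these pairs with probability at most $4^{-s}$. Its expected contribution is at most $2e\sqrt{BL}+1/3\le6\sqrt{BL}$. Therefore $n-2\mathbb E[I]\le(n/B)\cdot6\sqrt{BL}$. ∎

#### B.2.2 Construction of a ladder

Set $\beta=10^{-4}$ and $C_0=4/\beta$. A *ladder* has $h$ rungs, each consisting of $b$ schools of capacity $q$. Given an integer target $a_0\ge1$, choose
$$(h,q,b)=\begin{cases}(C_0L,\ \lfloor a_0/(C_0L)\rfloor,\ 1)&\text{if }a_0\ge C_0L,\\ (a_0,\ 1,\ \lceil C_0L/a_0\rceil)&\text{otherwise.}\end{cases}$$
With $a:=hq$, we have
$$a_0/2\le a\le a_0,\qquad hb\le2C_0L,\qquad qL/b\le a/C_0.\tag{4}$$

Each rung has $b-1$ *residents* in priority group 1. They accept only that rung's schools and rank them uniformly at random. The rung's *hole* is the school left over by truthful serial dictatorship among its residents. It is uniform among the $b$ schools. Number the $a$ seats of the holes from $1$ to $a$, rung by rung. Seats within a school are filled in numerical order.

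*Climbers* are in priority group 2 and share one deterministic type. They accept all schools of the ladder and prefer earlier rungs. Their lists are independent of the holes, so each list contains at most $L/b$ holes in expectation. We number the climbers $1,2,\dots$ in lottery order.

There may also be a *lobby*, which is a school that climbers rank first. Suppose it has $z\ge0$ seats left for them, and that there are at least $z+a$ climbers. Let $I$ be the instability among the residents, the climbers, the ladder's seats and these $z$ seats. Fix a minimum cover. A hole seat is *clean* if a climber holds it and neither she nor the seat is in the cover. Write $f(\sigma)$ for the climber in clean seat $\sigma$.

**Lemma 5.** *At least $a-4I$ seats are clean. The function $f$ is increasing, and $|f(\sigma)-z-\sigma|\le3I$ for every clean $\sigma$.*

**Proof.** Call a rung spoiled if its residents' assignment differs from truthful serial dictatorship. The first resident whose assignment differs blocks with a seat of the rung. So at most $I$ rungs are spoiled, and residents hold at most $I$ hole seats.

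If a spoiled rung has $y$ unmatched residents, it leaves $y+1$ seats to climbers. It also contains at least $\max\{y,1\}$ disjoint blocking pairs involving its residents. So climbers hold at most $2I$ ladder seats outside the holes.

Every unmatched climber blocks with every vacant hole seat, so one of these two sets has size at most $I$. In either case, at least $a-3I$ climbers hold hole seats. At least $a-4I$ of these seats are clean. If $f$ were not increasing, there would be an uncovered blocking pair.

Let $i=f(\sigma)$. An earlier climber outside the cover does not block with $\sigma$. She therefore holds a lobby seat, an earlier hole seat, or a ladder seat outside the holes. Thus $i-1\le I+z+(\sigma-1)+2I$.

Conversely, consider the $z$ lobby seats and the $\sigma-1$ earlier hole seats. Each is in the cover, held by a resident, or held by a climber earlier than $i$. Thus $i-1\ge z+\sigma-1-2I$. ∎

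We assume $m\ge8C_0L$ from now on. We will use disjoint copies of the ladder, whose instabilities add. Unused students accept no school, and unused schools are acceptable to nobody.

#### B.2.3 The term $B/x$

Take $a_0=\lceil B/2\rceil$, no lobby, and $a$ climbers in one block. Their lists are identically distributed. Let $\lambda$ be the expected number of holes on a list, conditional on the holes. By Markov's inequality, $\lambda\le2L/b$ with probability at least $1/2$.

If $I<a/8$, Lemma 5 gives a nondecreasing assignment of $s=\lceil a/2\rceil$ climbers to holes. Given holes with $\lambda\le2L/b$, Lemma 4 and (4) bound the probability of this by $(8e^2/C_0)^s\le1/2$. Hence $\mathbb E[I]\ge a/32$.

Use $\min\{\lceil K/2\rceil,\lfloor m/(8C_0L)\rfloor\}$ copies, with their climbers in different blocks. They need at most $m/4$ schools, $n/4$ residents and $\lceil K/2\rceil\lceil B/2\rceil\le2n/3$ climbers. The total expected instability is
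$$\Omega(\min\{n,mB/L\})=\Omega(n\min\{1,B/x\}).\tag{5}$$

#### B.2.4 The term $1/\sqrt x$

If $x$ is bounded by a constant, (5) suffices. So take $a_0=\lfloor\sqrt x\rfloor$ and assume that $a$ exceeds a sufficiently large constant.

Use $2a$ climbers and a lobby of capacity $a^2$. Add $2a^2$ *feeders* in priority group 1. Each feeder accepts only the lobby with probability $1/2$, and accepts nothing otherwise.

Fix the residents' types and the lists of all residents and climbers. For $z\in[a]$, let $I_z$ and $f_z$ be as in Lemma 5 when the feeders leave $z$ seats. Let $\Lambda$ be the total number of holes on the climbers' lists.

**Lemma 6.** *If $q\Lambda\le\beta a^2$, then $\sum_{z=1}^aI_z\ge\beta a^2$.*

**Proof.** Suppose instead that $\sum_zI_z<\beta a^2$.

**Step 1: The effect of increasing $z$.** Let $z<z'$. After any number of climbers have chosen, the free seats under $z'$ are those under $z$ together with at most $z'-z$ others. For one extra seat, this follows by induction over the climbers. A climber either chooses as before, or takes the extra seat and leaves her former seat, if any, as the new extra one.

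In particular, each climber moves weakly up her list as $z$ increases. She enters and leaves a given school at most once. Hence there are at most $2q\Lambda$ pairs $(z,\sigma)$ for which the occupant of hole seat $\sigma$ differs between $z$ and $z+1$.

**Step 2: Most seats are regular.** Call a seat $\sigma\le a/2$ *$z$-regular* if, under $z$:

- (i) for every $\tau\in[\sigma,a]$, at least two thirds of the seats $\sigma,\dots,\tau$ are clean;
- (ii) $f_z(\tau)-f_z(\sigma)\le2(\tau-\sigma)$ for every clean $\tau>\sigma$.

Condition (i) implies that $\sigma$ is clean. Working greedily from the left, cover the seats that fail (i) by disjoint intervals, in each of which more than a third of the seats are not clean. By Lemma 5, these intervals have total length at most $12I_z$.

Likewise, cover the clean seats that fail (ii) by disjoint intervals $[\sigma,\tau)$ witnessing the failure. The intervals $[f_z(\sigma),f_z(\tau))$ are disjoint, and each contains more than $\tau-\sigma$ integers that are not values of $f_z$. They all lie in $[z+1-3I_z,\ z+a+3I_z]$, which contains at most $10I_z$ such integers. In total, at most $22I_z$ seats $\sigma\le a/2$ are not $z$-regular.

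**Step 3: Occupants of regular seats change slowly.** We claim that if $\sigma$ is regular for both $z$ and $z'>z$, then
$$f_{z'}(\sigma)-f_z(\sigma)\le12(z'-z).\tag{6}$$
Let $D$ be the left side, and assume $D>0$. Put $w=\lceil D/4\rceil$. Since $D<2a$, the seats $\sigma,\dots,\sigma+w-1$ exist. By (i), at least $w/3$ of them are clean under both $z$ and $z'$. For each such seat $\tau$, condition (ii) gives
$$f_z(\tau)\le f_z(\sigma)+2(w-1)<f_{z'}(\sigma)\le f_{z'}(\tau).$$
So just before climber $f_{z'}(\sigma)$ chooses, these seats are taken under $z$ and free under $z'$. Step 1 yields $w/3\le z'-z$, which proves (6).

**Step 4: Counting changes.** For $z<a$ and $\sigma\le a/2$, call $(z,\sigma)$ *quiet* if $\sigma$ is regular for both $z$ and $z+1$ and has the same occupant in both. By Steps 1 and 2, the number of pairs that are not quiet is at most
$$44\sum_zI_z+2q\Lambda<46\beta a^2.$$

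Choose $z_0$ among the first $\lceil a/4\rceil$ values of $z$, and $z_1$ among the last $\lceil a/4\rceil$, with $I_{z_0},I_{z_1}\le4\beta a$. At least $\lfloor a/2\rfloor-176\beta a\ge a/3$ seats are regular for both. For each such seat $\sigma$, Lemma 5 gives
$$f_{z_1}(\sigma)-f_{z_0}(\sigma)\ge a/2-1-24\beta a\ge a/3.$$

Split this difference at the successive values of $z$ for which $\sigma$ is regular. A piece that is a single quiet step contributes zero. Every other piece consists entirely of steps that are not quiet, and by (6) it contributes at most $12$ per step. So $\sigma$ belongs to at least $a/36$ pairs that are not quiet. This gives at least $a^2/108>46\beta a^2$ such pairs, a contradiction. ∎

It remains to account for the feeders' strategies. Let $X$ be the number of feeders who list the lobby, and let $Z=\max\{a^2-X,0\}$. Let $Y$ be the number who find it acceptable but do not list it. Both $X$ and $Y$ are sums of independent Bernoulli variables, and
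$$\mathbb E[X]+\mathbb E[Y]=a^2,\qquad \mathbb E[X]/2\le\operatorname{Var}X\le a^2/2.$$

**Case 1: $\mathbb E[Y]>a$.** Each of the $Y$ feeders blocks with each of the $Z$ remaining seats. Chebyshev's inequality gives $\mathbb P(Y<a/2)\le4/a$. Cantelli's inequality gives $\mathbb P(Z<a/2)\le2/3$. The expected instability is therefore at least $\mathbb E[\min\{Y,Z\}]=\Omega(a)$.

**Case 2: $\mathbb E[Y]\le a$.** We use the local limit theorem for a sum $X$ of independent Bernoulli variables with variance $s^2>0$ (see [20]). With $\varphi$ the standard normal density, it states that
$$\sup_k\Big|\mathbb P(X=k)-\frac1s\varphi\Big(\frac{k-\mathbb E[X]}s\Big)\Big|=O(s^{-2}),$$
with an absolute implied constant. Hence $\mathbb P(Z=z)=\Omega(1/a)$, uniformly over $z\in[a]$.

By (4), $\mathbb E[q\Lambda]\le2a^2/C_0=\beta a^2/2$. So Lemma 6 applies with probability at least $1/2$. Since $Z$ is independent of the residents and climbers, the expected instability is again $\Omega(a)$.

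Finally, use $N=\lfloor m/(8C_0L)\rfloor$ copies. They need at most $N(2C_0L+1)\le m$ schools and $N(4x+2C_0L)\le n$ students. The total expected instability is $\Omega(Na)=\Omega(n/\sqrt x)$. Choosing whichever of this construction and (5) gives the larger bound proves part (b). ∎

### B.3 Proof of Theorem 3

Set $\ell=\lfloor\varepsilon L/2\rfloor$, $\zeta=\varepsilon/2$ and $\delta=\varepsilon/(2L+4)$. A *plan* is a pair $(Q,E)$ of sets of acceptable schools, with $|Q|\le\ell$ and $|E|\le L-\ell$. A student with this plan tosses an independent coin. With probability $\zeta$ she *stops* and lists $Q$. Otherwise she lists $Q\cup E$. Lists are in true order.

**Step 1: A fixed point.** Consider a distribution over plans for each type and block. Let $\alpha_j(\kappa)$ be the maximum over $i$ of the probability that $j$ has a vacancy after two changes: student $i$ is removed, and $j$ is deleted from the lists of all students of class at least $\kappa$ at $j$. This quantity is continuous in the profile. It equals $1$ at $\kappa=1$, and it is nonincreasing in $\kappa$ by Lemma 2(c).

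For a type and block with classes $(\kappa_j)_j$, call a plan *admissible* if both conditions below hold.

- The set $Q$ consists of her $\ell$ favorite acceptable schools, or all of them if there are fewer, in some set $J$ satisfying
$$\{j:\alpha_j(\kappa_j)>\delta\}\subseteq J\subseteq\{j:\alpha_j(\kappa_j)\ge\delta\}.$$
- Listing $E$ alone maximizes her expected utility among lists of length at most $L-\ell$.

Admissible plans exist, and each plan is admissible on a closed set of profiles. Kakutani's theorem gives a profile supported on plans that are admissible for that same profile. Fix it.

**Step 2: Incentives.** By (F2), a set of schools is best listed in true order, and its utility is the expected value of its best member in the student's menu. If an optimal list has more than $L-\ell$ entries, a uniformly random subset of size $L-\ell$ retains each entry with probability at least $1-\ell/L$. So $E$ achieves at least this fraction of the optimum, and adding $Q$ cannot hurt. Every plan in the support therefore achieves at least a fraction $(1-\zeta)(1-\ell/L)\ge1-\varepsilon$.

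**Step 3: Few students overflow.** Say that student $i$ *overflows* if $|Q|=\ell$ and $Q\cap M_i=\emptyset$. Flag her if $|Q|=\ell$ and she stops.

Fix $j$, and let $\kappa^*$ be the largest class with $\alpha_j(\kappa^*)\ge\delta$. Flagged students who list $j$ have class at most $\kappa^*$. Remove the student who attains the maximum in $\alpha_j(\kappa^*)$. By Lemma 2(b), with probability at least $\delta$, school $j$ then rejects nobody of class less than $\kappa^*$. Restoring that student gives $\mathbb P(U_j\le B+1)\ge\delta$.

A student is flagged and unmatched exactly when she overflows and stops. These two events are independent. By Lemma 1,
$$\mathbb E[\text{number who overflow}]\le\frac1\zeta\Big(2\sqrt{\frac{nm\ln(1/\delta)}\ell}+\frac{(B+1)m}\ell\Big).\tag{7}$$

**Step 4: The remaining blocking pairs.** Suppose that $i$ does not overflow and blocks with a seat at $j$. By (F1), $j\notin Q$. If $j\in J\setminus Q$, then $|Q|=\ell$ and she prefers every school in $Q$ to $j$. One of those schools is in her menu, which contradicts her preferring $j$ to her assignment. So $j\notin J$, and $\alpha_j(\kappa_{ij})\le\delta$.

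Suppose the seat is vacant. By Lemma 2(a) and (c), any school with $\alpha_j(\kappa)\le\delta$ for some $\kappa$ has a vacancy with probability at most $\delta$. By (1), there are at most $2\delta n$ such vacant seats in expectation.

Otherwise the seat is held by a student $h$ of lower priority, so $\alpha_j(\kappa_{hj})\le\delta$. To count these seats, fix the type and list of any student $h$. Suppose $j$ is full when $h$ is removed and $j$ is deleted for classes at least $\kappa_{hj}$. That matching stays stable when we restore the deleted entries and add $h$ with the list $(j)$. By (F3), $j\notin M_h$. Therefore $\mathbb P(j\in M_h)\le\alpha_j(\kappa_{hj})$.

Summing over list entries, at most $L\delta n$ students $h$ in expectation hold a school $j$ with $\alpha_j(\kappa_{hj})\le\delta$. So $\mathbb E[\mathrm{Inst}]$ is at most the right side of (7) plus $(L+2)\delta n=\varepsilon n/2$. Since $\ell\ge\varepsilon L/4$ and $\ln(1/\delta)\le3\ln L$,
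$$\frac{\mathbb E[\mathrm{Inst}]}n\le\frac2\varepsilon\Big(2\sqrt{\frac{12\ln L}{\varepsilon x}}+\frac{8B}{\varepsilon x}\Big)+\frac\varepsilon2.$$
This is at most $\varepsilon$ when $C$ is large enough. ∎

### B.4 Proof of Proposition 1

Use the economy of Example 1. Call the students who find schools acceptable *active*, and give them valuations $v_j=r^j$ with $r=4^{-n}$. We show by induction that in any equilibrium, active student $i$ begins her list with $1,2,\dots,\min\{i,L\}$.

If $y$ earlier students are active, the inductive hypothesis implies that they occupy exactly the schools $1,\dots,\min\{y,L\}$. Each value $y<i$ has probability at least $2^{-n}$. The list $(1,\dots,L)$ obtains school $j$ when $y=j-1$, for every $j\le\min\{i,L\}$.

Suppose another list first fails to do this at $j$. It loses at least $2^{-n}(r^j-r^{j+1})$ in expectation from the state $y=j-1$. It gains at most $r^{j+1}$ from all larger values of $y$ combined, which is strictly less. So a best response never fails, and this forces the claimed initial segment.

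At most $L$ students are therefore matched. Every unmatched active student blocks with every vacant seat, and there are at least as many vacant seats as such students. Hence $\mathbb E[\mathrm{Inst}]\ge n/2-L$. ∎
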